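# Recovering the Entropic Coupling by a Single Gibbs Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural methods for entropic optimal transport (OT) on Riemannian manifolds represent a coupling through one learned potential. Micheli, Sapora, Monod and Bhatt proved that, for compactly supported marginals, such models approximate the entropic optimal coupling in relative entropy and total variation. Their proof imports the duality and regularity theory of Schrödinger potentials. We give a short proof that imports neither. Draw two independent pairs from the optimal coupling and rematch them according to their Gibbs weights. This preserves the marginals, and it strictly lowers the objective unless the density is the Gibbs kernel times a product function. The product form gives an explicit continuous potential, and one pointwise bound then gives every conclusion of the theorem.

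## 1 Introduction

Optimal transport compares probability distributions through the geometry of the space that carries them, which makes it well suited to data on manifolds. Entropic regularization smooths the problem, and a neural parameterization lets the solution be evaluated at new points. The basic theoretical question is whether the parameterized couplings can approach the optimal one.

Micheli, Sapora, Monod and Bhatt [1, Theorem 4.1] answer this question for their Entropic Riemannian Neural Optimal Transport model. The substantial step is that the optimal coupling is generated by a *continuous potential*, which they take from the duality and regularity theory in [2, Theorem 4.7, Lemmas 4.9 and 4.11]. They add a semidual reduction, lemmas on centering and on the soft $c$-transform, an identity for the semidual gap, and Pinsker's inequality. The gap identity also appears in [3, 4].

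There are two established routes to the potential. The *dual* route constructs it as a limit, using either a priori estimates and compactness [5] or contraction in Hilbert's projective metric [6], and then verifies that the resulting plan is optimal. The *primal* route starts from the minimizer and factorizes its density. It uses closedness of sum spaces [7], or a monotonicity principle that rests on Kellerer's duality and measurable selection [8]. Bernton, Ghosal and Nutz [9, Appendix A] observe that factorization is equivalent to a two-point identity, the first case of *cyclical invariance*. They deduce that identity from the factorization theorem.

We obtain the two-point identity directly, by comparing the minimizer with one explicit competitor. The idea comes from kinetic theory. The competitor is one step of a reversible quadratic system in the sense of Caputo and Sinclair [10, 11], whose H-theorem on finite spaces characterizes stationary states by the same kind of identity [10, Proposition 2.3]. Comparing entropies first on pairs and then on their marginals is the method of Apenko [12]. What we add is the application of this step to the entropic minimizer on general spaces. We are not aware of an earlier proof of factorization in this form.

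*This note makes two simplifications.* First, one entropy identity replaces the imported theory. It requires no dual problem, iteration, differentiation or a priori estimate. Second, we keep the idea from [1] of approximating the potential uniformly, but compare the resulting densities pointwise. This removes the auxiliary lemmas and Pinsker's inequality.

## 2 Background

Let $\mathcal M$ be a complete Riemannian manifold with geodesic distance $d$. Put $c(x,y)=\frac12d(x,y)^2$ and fix $\varepsilon>0$. Let $\mu,\nu$ be Borel probability measures with compact supports $K_\mu,K_\nu$. Densities on $K_\mu\times K_\nu$ are taken with respect to $\mu\otimes\nu$, and densities on its square with respect to $(\mu\otimes\nu)^{\otimes2}$. Integrals with no measure displayed are against these measures. Thus $p\ge0$ is the density of a coupling in $\Pi(\mu,\nu)$ exactly when

$$
\int p(x,y)\,d\nu(y)=1\quad\mu\text{-a.e.},\qquad \int p(x,y)\,d\mu(x)=1\quad\nu\text{-a.e.}\tag{1}
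$$

**Relative Entropy.** For probability densities $a,b$, write $\mathrm{KL}(a\|b)=\int a\log(a/b)$. Pointwise, $a\log(a/b)\ge a-b$, with equality only where $a=b$. Hence the integrand has integrable negative part, and $\mathrm{KL}(a\|b)\ge0$ with equality only if $a=b$ almost everywhere. This is *Gibbs' inequality*. The total variation distance between the two laws is $\int(a-b)_+$.

**Entropic OT.** The regularized transport value is

$$
\mathrm{OT}_\varepsilon=\inf_{\pi\in\Pi(\mu,\nu)}\Big\{\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)\Big\}.
$$

Set $k=e^{-c/\varepsilon}/Z$, where $Z=\int e^{-c/\varepsilon}$. This probability density is continuous and bounded away from zero on $K_\mu\times K_\nu$. A coupling with density $p$ has objective $\varepsilon\,\mathrm{KL}(p\|k)-\varepsilon\log Z$, which is finite for $p=1$. A coupling without a density has infinite objective.

The entropic optimal coupling $\pi_\varepsilon^\star$ is the minimizer, and $p^\star$ denotes its density. It is well defined because $\Pi(\mu,\nu)$ is convex and weakly compact, while relative entropy is weakly lower semicontinuous and strictly convex where finite [13, Lemma 1.4.3]. We assume nothing about the form of $p^\star$, not even that it is positive.

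**Gibbs Plans and the Semidual Objective.** For $g\in C(K_\nu)$, define

$$
\mathcal T_\nu^\varepsilon g(x)=-\varepsilon\log\int e^{(g(y)-c(x,y))/\varepsilon}\,d\nu(y),
\qquad
\mathcal J_\varepsilon(g)=\int g\,d\nu+\int\mathcal T_\nu^\varepsilon g\,d\mu .
$$

The *Gibbs plan* induced by $g$ is the probability measure with density

$$
p_g(x,y)=e^{(\mathcal T_\nu^\varepsilon g(x)+g(y)-c(x,y))/\varepsilon}
=\frac{k(x,y)\,e^{g(y)/\varepsilon}}{\int k(x,y')\,e^{g(y')/\varepsilon}\,d\nu(y')}.\tag{2}
$$

Adding a constant to $g$ does not change $p_g$.

**The Hypothesis Class.** Let $\varphi:K_\nu\to\mathbb R^n$ be continuous and injective. Let $\mathcal F\subset C(\mathbb R^n,\mathbb R)$ be dense for uniform convergence on compact sets. The potentials available to the model of [1] form the class

$$
\mathsf C_\nu(\varphi^*\mathcal F)=\Big\{a\circ\varphi-\int a\circ\varphi\,d\nu:\ a\in\mathcal F\Big\}.
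$$

## 3 The Gibbs Exchange

We now build the competitor to a given coupling density $p$.

**Rematching Two Samples.** For a function $H$ on $(K_\mu\times K_\nu)^2$, write

$$
H^\sigma(x,y,x',y')=H(x,y',x',y).
$$

The swap $\sigma$ of the two targets is an involution that preserves $(\mu\otimes\nu)^{\otimes2}$. Define

$$
P=p(x,y)\,p(x',y'),\qquad R=k(x,y)\,k(x',y'),\qquad G=\frac{P+P^\sigma}{R+R^\sigma},\qquad Q=GR.
$$

In words, $Q$ is the law obtained by drawing two independent pairs from $p$ and swapping their targets with probability $R^\sigma/(R+R^\sigma)$. The definitions give

$$
G^\sigma=G,\qquad Q+Q^\sigma=P+P^\sigma.\tag{3}
$$

**The Induced Competitor.** The function $Q$ is unchanged when the pairs $(x,y)$ and $(x',y')$ trade places. Both pairs therefore have the same marginal density under $Q$, namely

$$
q(x,y)=\iint Q(x,y,x',y')\,d\mu(x')\,d\nu(y').
$$

This is the only competitor against which optimality will be tested.

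## 4 Theoretical Guarantees

The assumptions of Section 2 are those of [1, Theorem 4.1]. The following statement contains that theorem and also records uniform convergence of the log-densities. It is proved in Appendix A.

**Theorem 4.1 (Recovery of the Entropic Coupling).** *There is a sequence $(g_m)_{m\ge1}\subset\mathsf C_\nu(\varphi^*\mathcal F)$ whose Gibbs plans $\pi_m^\varepsilon$ satisfy, as $m\to\infty$,*

$$
\mathcal J_\varepsilon(g_m)\to\mathrm{OT}_\varepsilon,\qquad
\mathrm{KL}(\pi_\varepsilon^\star\|\pi_m^\varepsilon)\to0,\qquad
\|\pi_m^\varepsilon-\pi_\varepsilon^\star\|_{\mathrm{TV}}\to0,\qquad
\pi_m^\varepsilon\rightharpoonup\pi_\varepsilon^\star .
$$

*Moreover, $\log(p^\star/p_{g_m})\to0$ in $L^\infty(\mu\otimes\nu)$.*

## 5 Discussion and Limitations

Beyond basic integration theory, the proof uses three facts: the minimizer named in the theorem exists, Gibbs' inequality holds, and continuous functions extend from closed subsets of $\mathbb R^n$. The manifold enters only through continuity of $c$, so the theorem holds for any continuous cost on a product of compact metric spaces.

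The exchange step itself uses no topology. Lemma A.1 below applies on arbitrary probability spaces, to any strictly positive probability density $k$ and any minimizer of finite entropy. In that generality it still factorizes the minimizer. By Fubini's theorem, one can fix $(x',y')$ in (4) so that $r(x',y')>0$ and the identity holds for almost every $(x,y)$.

The argument also has limits. It starts from the minimizer, so unlike the contraction approach [6] it gives no algorithm for computing the potential. As in [1], the theorem concerns fixed $\varepsilon$ and compact supports, and it gives no guarantee on network size or on training.

## References

[1] A. Micheli, S. Sapora, A. Monod and S. Bhatt. Entropic Riemannian neural optimal transport. arXiv:2605.04255, 2026.

[2] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2022.

[3] P. Mokrov, A. Korotin, A. Kolesov, N. Gushchin and E. Burnaev. Energy-guided entropic neural optimal transport. arXiv:2304.06094, 2023.

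[4] T. Wang and Z. Goldfeld. Neural estimation of entropic optimal transport. arXiv:2405.06734, 2024.

[5] S. Di Marino and A. Gerolin. An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. arXiv:1911.06850, 2019.

[6] Y. Chen, T. Georgiou and M. Pavon. Entropic and displacement interpolation: a computational approach using the Hilbert metric. *SIAM Journal on Applied Mathematics* 76, 2016.

[7] L. Rüschendorf and W. Thomsen. Note on the Schrödinger equation and I-projections. *Statistics & Probability Letters* 17, 1993.

[8] J. Backhoff-Veraguas, M. Beiglböck and G. Conforti. A non-linear monotonicity principle and applications to Schrödinger type problems. arXiv:2101.09975, 2021.

[9] E. Bernton, P. Ghosal and M. Nutz. Entropic optimal transport: geometry and large deviations. arXiv:2102.04397, 2021.

[10] P. Caputo and A. Sinclair. Entropy production in nonlinear recombination models. arXiv:1609.06897, 2016.

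[11] P. Caputo and A. Sinclair. Nonlinear dynamics for the Ising model. arXiv:2305.18788, 2023.

[12] S. M. Apenko. Monotonic entropy growth for a nonlinear model of random exchanges. arXiv:1211.2531, 2012.

[13] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

We begin by applying the exchange of Section 3 to $p=p^\star$.

**Lemma A.1 (Exchange invariance of the minimizer).** *The function $r=p^\star/k$ satisfies*

$$
r(x,y)\,r(x',y')=r(x,y')\,r(x',y)\qquad(\mu\otimes\nu)^{\otimes2}\text{-a.e.}\tag{4}
$$

*Proof.* Under $Q$, the pairs $(x,y)$ and $(x',y')$ have density $q$. Under $Q^\sigma$, the pairs $(x,y')$ and $(x',y)$ do. Integrating $Q+Q^\sigma=P+P^\sigma$ over all variables except $x$ therefore gives $2\int q(x,y)\,d\nu(y)=2$. Integrating over all variables except $y$ gives $2\int q(x,y)\,d\mu(x)=2$. So $q$ is a coupling density.

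By (3), every measurable $\psi\ge0$ satisfies

$$
\int\psi(G)\,P=\tfrac12\int\psi(G)\,(P+P^\sigma)=\tfrac12\int\psi(G)\,(Q+Q^\sigma)=\int\psi(G)\,Q .
$$

Thus $G$ has the same law under $P$ and $Q$, and $\int P\log G=\int Q\log G=\mathrm{KL}(Q\|R)$. Now write

$$
\frac PR=\frac PQ\cdot G\quad P\text{-a.s.},\qquad \frac QR=\frac{Q}{q\otimes q}\cdot\frac{q\otimes q}{k\otimes k}\quad Q\text{-a.s.}
$$

These ratios are defined because $Q>0$ wherever $P>0$, and because both marginals of $Q$ equal $q$. Taking logarithms and integrating gives

$$
\begin{aligned}
2\,\mathrm{KL}(p^\star\|k)=\mathrm{KL}(P\|R)
&=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|R)\\
&=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|q\otimes q)+2\,\mathrm{KL}(q\|k).
\end{aligned}
$$

Splitting the integrals is legitimate because each summand has integrable negative part.

By minimality, $\mathrm{KL}(p^\star\|k)$ is finite and at most $\mathrm{KL}(q\|k)$. Gibbs' inequality then forces $\mathrm{KL}(P\|Q)=0$, so $P=Q$ almost everywhere. Hence $P/R=G$ is invariant under $\sigma$ almost everywhere, which is (4). $\square$

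The potential can now be read off from the marginal constraints.

**Proposition A.2 (An explicit continuous potential).** *There is $g^\star\in C(K_\nu)$ such that $p^\star=p_{g^\star}$ almost everywhere.*

*Proof.* Since $k$ is bounded away from zero, $0<\int r<\infty$. Integrating (4) over $(x',y')$ gives $r(x,y)=u(x)v(y)$ almost everywhere, where

$$
u(x)=\int r(x,y')\,d\nu(y'),\qquad v(y)=\frac{\int r(x',y)\,d\mu(x')}{\int r}.
$$

Here $u\ge0$ and $0<\int u\,d\mu<\infty$. So

$$
g^\star(y)=-\varepsilon\log\int k(x,y)\,u(x)\,d\mu(x)
$$

is finite on $K_\nu$, and it is continuous by dominated convergence. Insert $p^\star=kuv$ into (1). The second constraint gives $v=e^{g^\star/\varepsilon}$ almost everywhere. The first then gives $1/u(x)=\int k(x,y)\,e^{g^\star(y)/\varepsilon}\,d\nu(y)$ almost everywhere. By (2), $p^\star=p_{g^\star}$. $\square$

It remains to approximate $g^\star$.

*Proof of Theorem 4.1.* The continuous injection $\varphi$ is a homeomorphism of the compact set $K_\nu$ onto its image. By the Tietze extension theorem, $g^\star\circ\varphi^{-1}$ extends from $\varphi(K_\nu)$ to a continuous function on $\mathbb R^n$. Density of $\mathcal F$ therefore provides $a_m\in\mathcal F$ with $|a_m\circ\varphi-g^\star|\le\varepsilon/(2m)$ on $K_\nu$. Set

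$$
g_m=a_m\circ\varphi-\int a_m\circ\varphi\,d\nu\ \in\ \mathsf C_\nu(\varphi^*\mathcal F).
$$

Replacing $g^\star$ by $a_m\circ\varphi$ multiplies both the numerator and the denominator in (2) by factors in $[e^{-1/(2m)},e^{1/(2m)}]$, and centering leaves the quotient unchanged. Hence

$$
\big|\log(p^\star/p_{g_m})\big|\le1/m\qquad\text{a.e.}\tag{5}
$$

Every conclusion follows from (5). By (2), $c(x,y)+\varepsilon\log p_g(x,y)=\mathcal T_\nu^\varepsilon g(x)+g(y)$, whose integral against the coupling $\pi_\varepsilon^\star$ is $\mathcal J_\varepsilon(g)$. By definition, $\mathrm{OT}_\varepsilon=\int(c+\varepsilon\log p^\star)\,d\pi_\varepsilon^\star$. Subtracting,

$$
\mathrm{OT}_\varepsilon-\mathcal J_\varepsilon(g_m)
=\varepsilon\int p^\star\log\frac{p^\star}{p_{g_m}}
=\varepsilon\,\mathrm{KL}(\pi_\varepsilon^\star\|\pi_m^\varepsilon)\ \in\ [0,\varepsilon/m].
$$

Finally, (5) gives $p_{g_m}\ge e^{-1/m}p^\star$, so

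$$
\|\pi_m^\varepsilon-\pi_\varepsilon^\star\|_{\mathrm{TV}}=\int(p^\star-p_{g_m})_+\le1-e^{-1/m}\le1/m .
$$

Convergence in total variation implies weak convergence. $\square$
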